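# One Moment Suffices: Optimal Generalization and Robustness in Heavy-Tailed Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Aminian et al. (2025) showed that minimizing the negatively tilted empirical risk over a finite hypothesis space gives excess risk $O(n^{-\epsilon/(1+\epsilon)})$, provided that the loss of *every* hypothesis has a bounded $(1+\epsilon)$-th moment. This assumption excludes unconstrained linear models and neural networks, and the usual passage to infinite spaces costs a logarithmic factor. We remove both restrictions for a family of regression losses that includes the absolute, squared, Huber and quantile losses. For any hypothesis space of pseudo-dimension $d$, we construct a learner whose excess risk is, with probability $1-\delta$,

$$O\Big(\kappa\Big(\frac{d+\log(1/\delta)}{n}+\tau\Big)^{\epsilon/(1+\epsilon)}\Big).$$

Here $\tau$ bounds the total variation distance between the training and test distributions, and $\kappa^{1+\epsilon}$ bounds the loss moment of *one* known predictor, such as the zero function. No moment or boundedness condition is placed on the inputs or the hypotheses, and the learner needs neither $\kappa$ nor $\epsilon$. The rate is minimax optimal for every $\epsilon\in(0,1]$. For the absolute loss without shift, our bound is optimal separately for each distribution of the response magnitude. No learner that outputs a member of the hypothesis space attains the rate, even when the moments of all hypotheses are bounded.

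## 1. Introduction

The tilted empirical risk (TER) of Li et al. (2021) replaces the average training loss by a log-sum-exponential. A negative tilt discounts large losses and so protects against heavy tails and outliers. Aminian et al. (2025) quantified this protection. Assuming a uniform bound on the $(1+\epsilon)$-th moment of the loss, they proved that tilted empirical risk minimization (TERM) converges at rate $n^{-\epsilon/(1+\epsilon)}$ over a finite hypothesis space, and they bounded the effect of distribution shift. They emphasize that their rate avoids the logarithmic factor in the VC-type bound of Cortes et al. (2019).

Two restrictions separate this theory from standard regression models. First, those models are infinite, and replacing cardinality by a growth function brings the logarithm back. Second, the uniform moment assumption fails as soon as hypotheses can be rescaled freely, even with bounded data. We determine the best possible rate when both restrictions are dropped. It equals the rate for $e^{d}$ hypotheses whose moments are all bounded.

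The difficulty is that a worst-case heavy-tailed sample contains only about $d$ informative observations. After the loss is truncated, remainders such as $d\log(n/d)/n$ are multiplied by the truncation level and become the leading term. We therefore need a variance-sensitive oracle inequality with leading constant one and no logarithm in any term. We obtain it by splitting each loss into two parts. One part does not involve the label, so it can be evaluated at the test input and need not be estimated. The other is small wherever a preliminary predictor is accurate.

The paper makes four contributions.

- In Section 3, we prove the oracle inequality for bounded regression losses over any space of finite pseudo-dimension (Theorem 3.4).
- In Section 4, we extend it to unbounded losses and distribution shift, paying the tilting bias of a single predictor (Theorem 4.2).
- In Section 5, we choose the tilt from the data and obtain our main result (Theorem 5.1).
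- In Section 6, we prove matching lower bounds, and show that TERM and the tilted Gibbs posterior cannot attain them at any tilt.

## 2. Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The vector $\sigma$ consists of independent uniform signs. Positive constants $C,c$ may change from line to line and depend only on the constant $K$ below. For $\epsilon\in(0,1]$ we set $\beta=\epsilon/(1+\epsilon)$.

### 2.1 Problem Formulation

An observation is $Z=(X,Y)\in\mathcal X\times\mathbb R$, and a predictor $h:\mathcal X\to\mathbb R$ has loss $\ell(h,Z)=\varphi(h(X)-Y)$. Two assumptions are in force throughout.

**Assumption 2.1 (Regular loss).** The function $\varphi:\mathbb R\to[0,\infty)$ is *$K$-regular*: it is convex, it vanishes exactly at $0$, and $\varphi(v)\le K\varphi(u)$ whenever $|v|\le2|u|$.

Examples are $|u|^r$ for $r\ge1$ and the Huber, quantile and expectile losses. Positive multiples of $\varphi$ are $K$-regular, and $\varphi+\varphi^2$ is $K^2$-regular. Regularity also gives

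$$\varphi(\pm u\pm v)\le K\max\{\varphi(u),\varphi(v)\}.\tag{1}$$

**Assumption 2.2 (Finite pseudo-dimension).** The hypothesis space $\mathcal H$ has pseudo-dimension at most $d$, where $d\ge1$. That is, for no points $x_i$ and thresholds $s_i$ does $(\mathbf 1\{h(x_i)>s_i\})_{i\le d+1}$ take all $2^{d+1}$ values. For measurability, every member of $\mathcal H$ is the pointwise limit of a sequence from a fixed countable set of measurable members.

This covers linear models and ReLU networks of a fixed architecture with unconstrained weights (Bartlett et al., 2019).

The learner is given one measurable *baseline* $h_0$, which need not belong to $\mathcal H$. We write $W=\ell(h_0,Z)$. For $h_0=0$ and the absolute loss, $W=|Y|$. The test distribution is $\mu$, with $\mathbb E_\mu W<\infty$. Training observations are i.i.d. from any $\tilde\mu$ with $\mathbb{TV}(\mu,\tilde\mu)\le\tau$. For $\delta\in(0,1)$, put

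$$L=\log(5/\delta),\qquad \rho=\frac{d+L}{n}+\tau .$$

A learner is *proper* if it outputs a member of $\mathcal H$, possibly at random.

### 2.2 Risk Functions

The population risk is $\mathrm R(h)=\mathbb E_\mu\ell(h,Z)$, and the excess risk of a predictor $f$ is $\mathfrak E(f)=\mathrm R(f)-\inf_{h\in\mathcal H}\mathrm R(h)$.

For $\gamma<0$, minimizing the TER $\gamma^{-1}\log(n^{-1}\sum_i e^{\gamma\ell(h,Z_i)})$ amounts to empirical risk minimization with the bounded loss $(1-e^{\gamma\ell})/|\gamma|$. The mean difference between $\ell$ and this loss lies between $B_\gamma(h)/e$ and $B_\gamma(h)$, where

$$B_\gamma(h)=\mathbb E_\mu\min\{|\gamma|\,\ell(h,Z)^2,\ \ell(h,Z)\}.$$

We call $B_\gamma(h)$ the *tilting bias*. Our main bound is stated through

$$\omega(s)=\inf_{\gamma<0}\Big\{B_\gamma(h_0)+\frac{s}{|\gamma|}\Big\},$$

which depends only on the law of $W$ and tends to zero with $s$. Since $B_\gamma(h)\le|\gamma|^\epsilon\,\mathbb E_\mu\ell(h,Z)^{1+\epsilon}$, the choice $|\gamma|=s^{1/(1+\epsilon)}/\kappa$ shows that

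$$\mathbb E_\mu W^{1+\epsilon}\le\kappa^{1+\epsilon}\quad\Longrightarrow\quad\omega(s)\le2\kappa s^{\beta}.\tag{2}$$

## 3. Generalization Bounds for Bounded Loss Functions

In this section $\mathcal F$ is a countable class of pseudo-dimension at most $d$. Its members and the labels take values in an interval $I\ni0$ such that $\varphi(a-b)\le1$ for $a,b\in I$. Proofs are in Appendix B.

### 3.1 A Corrected Empirical Risk

Let $\psi=\varphi+\varphi^2$, and let $g:\mathcal X\to I$ be a preliminary predictor. We decompose

$$\psi(f(x)-y)=\underbrace{\psi(f(x)-g(x))}_{a_f(x)}+\underbrace{\psi(f(x)-y)-\psi(f(x)-g(x))}_{r_f(x,y)} .\tag{3}$$

The imputed loss $a_f$ needs no label. The fluctuations of the correction $r_f$ are controlled by the loss of $g$, without a logarithmic factor.

**Lemma 3.1.** Let $\psi$ be any $K^2$-regular function, and fix $z_1,\dots,z_m$ and $g$. With $a_f,r_f$ as in (3), for every $\eta>0$,

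$$\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^m\big[\sigma_i r_f(z_i)-\eta\,a_f(x_i)^2\big]\le\eta\sum_{i=1}^m\psi(g(x_i)-y_i)^2+\frac{Cd}{\eta}.$$

We use this to improve $g$. Take observations $Z_1,\dots,Z_m$ and $Z'_1,\dots,Z'_{m-1}$, and ignore the labels of the second group. To predict at $x$, set $X'_m=x$ and $\eta=1/(128K^2)$, and form

$$J_x(f)=\sum_{i=1}^m a_f(X_i')+\sum_{i=1}^m r_f(Z_i)+\eta\sum_{i=1}^m\big[a_f(X_i)^2+a_f(X_i')^2\big].\tag{4}$$

Let $f_x$ be the first member of $\mathcal F$, in a fixed enumeration, with $J_x(f_x)\le\inf_fJ_x(f)+1$. The *update* of $g$ is the predictor

$$g^+(x)=f_x(x).$$

The selected hypothesis depends on the test input, so $g^+$ is generally not in $\mathcal F$.

**Proposition 3.2.** Let $Z=Z'_m$ be the test observation. Allow $g$ to be random, and suppose that its joint law with the $2m$ observations is invariant under permutations of those observations. Then, for every $f\in\mathcal F$,

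$$\mathbb E\big[\ell(g^+,Z)+\ell(g^+,Z)^2\big]\le\mathbb E\big[\ell(f,Z)+2\ell(f,Z)^2\big]+\frac18\,\mathbb E\,\ell(g,Z)^2+\frac{Cd}{m}.$$

### 3.2 An Oracle Inequality

The factor $1/8$ lets us eliminate $g$ by iteration. Given $k\ge8$ observations, put $N=\lfloor\log_2k\rfloor-2$ and $g_0=0$. For $j=1,\dots,N$, let $g_j$ be the update of $g_{j-1}$ with $m=2^j$, computed on unused observations. This takes at most $2^{N+2}\le k$ observations. Form

$$\sum_{j=1}^N\alpha_jg_j,\qquad\alpha_j=\frac{4^j}{4+4^2+\dots+4^N},$$

and average this predictor over all orderings of the $k$ observations. Call the result $A_k$, and set $A_k=0$ for $k<8$.

**Proposition 3.3.** If $Z_1,\dots,Z_{k+1}$ are exchangeable and $A_k$ is trained on the first $k$, then for every $f\in\mathcal F$,

$$\mathbb E\big[\ell(A_k,Z_{k+1})+\tfrac12\ell(A_k,Z_{k+1})^2\big]\le\mathbb E\big[\ell(f,Z_{k+1})+2\ell(f,Z_{k+1})^2\big]+\frac{Cd}{k+1}.$$

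The quadratic term on the left pays for the passage to high probability.

**Theorem 3.4.** Let $Z_1,\dots,Z_n$ be i.i.d. from $\nu$. Let $\hat f$ be the average over $n/2<k\le n$ of $A_{k-1}$, trained on $Z_1,\dots,Z_{k-1}$. With probability at least $1-3e^{-L}$,

$$\mathbb E_\nu\,\ell(\hat f,Z)\le\inf_{f\in\mathcal F}\mathbb E_\nu\big[\ell(f,Z)+4\ell(f,Z)^2\big]+C\,\frac{d+L}{n}.$$

## 4. Generalization and Robustness for Unbounded Loss Functions

Applying Theorem 3.4 to the rescaled loss $|\gamma|\varphi$, after clipping, charges each hypothesis its own tilting bias. To avoid a moment assumption on the hypotheses, we move this charge to the baseline by shrinking the predictions. Proofs are in Appendix C.

**Lemma 4.1.** Let $\varphi$ be $K$-regular, and let $T$ be the inverse of the increasing bijection $b\mapsto b(1+6K\varphi(b))$ of $\mathbb R$. For all $a,y\in\mathbb R$, we have $|T(a)|\le|a|$ and

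$$\varphi(T(a)-y)+4\varphi(T(a)-y)^2\le\varphi(a-y)+16K^4\varphi(-y)^2 .$$

For $\gamma<0$, define the predictor $\hat f_\gamma$ as follows.

1. Choose $M>0$ with $|\gamma|\max\{\varphi(2M),\varphi(-2M)\}=1$.
2. Subtract $h_0$ from the labels and hypotheses, and clip them to $[-M,M]$. Denote the results by $\bar Y$ and $\bar h$.
3. Let $T$ be the map of Lemma 4.1 for $|\gamma|\varphi$. Let $\mathcal F$ consist of $\bar h$ and $T\circ\bar h$, for $h$ in the countable set of Assumption 2.2.
4. Run the learner of Theorem 3.4 with class $\mathcal F$, labels $\bar Y$ and loss $|\gamma|\varphi$. Add $h_0$ to its output.

**Theorem 4.2.** For every $\gamma<0$ and $n\ge1$, with probability at least $1-3e^{-L}$,

$$\mathrm R(\hat f_\gamma)\le\inf_{h\in\mathcal H}\Big\{\mathrm R(h)+C\min\{B_\gamma(h),B_\gamma(h_0)\}\Big\}+K\,\mathbb E_\mu\big[W\mathbf 1\{K|\gamma|W\ge1\}\big]+\frac{C\rho}{|\gamma|}.$$

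In particular,

$$\mathfrak E(\hat f_\gamma)\le C\Big(B_\gamma(h_0)+\frac{\rho}{|\gamma|}\Big).\tag{5}$$

When the signal is bounded, the leading term depends only on the noise.

**Corollary 4.3.** Let $\Lambda,\kappa_*>0$. Suppose that $h^*\in\mathcal H$ satisfies $\varphi(h^*(X)-h_0(X))\le\Lambda$ $\mu$-almost surely and $\mathbb E_\mu\ell(h^*,Z)^{1+\epsilon}\le\kappa_*^{1+\epsilon}$. Set $|\gamma|=\min\{\rho^{1/(1+\epsilon)}/\kappa_*,\,1/(2K^2\Lambda)\}$. With probability at least $1-\delta$,

$$\mathrm R(\hat f_\gamma)\le \mathrm R(h^*)+C\big(\kappa_*\rho^{\beta}+\Lambda\rho\big).$$

**Small-loss bounds:** Take the absolute loss, with labels and hypotheses in $[0,1]$. Then $\mathbb E_\mu\ell(h^*,Z)^2\le\mathrm R(h^*)$, so Corollary 4.3 gives excess risk $O(\sqrt{\mathrm R(h^*)\rho}+\rho)$. For binary labels and $\tau=0$ this is the optimal agnostic PAC rate, here for a randomized classifier tuned with $\mathrm R(h^*)$.

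## 5. Data-driven Choice of Tilt

The right side of (5) involves only the baseline loss, which is observable. Take $2n$ training observations, and let $W_1,\dots,W_n$ be the baseline losses on the first half. Define

$$\hat t=\inf\Big\{t>0:\ \frac1n\sum_{i=1}^n\min\{tW_i,1\}^2\ge5\rho\Big\}.\tag{6}$$

If the set is empty, let $\hat t=\infty$ and output $\hat f=h_0$. Otherwise output $\hat f=\hat f_{-\hat t}$, trained on the second half. The following is our main result, proved in Appendix D.

**Theorem 5.1.** Under Assumptions 2.1 and 2.2, for every $n\ge1$, with probability at least $1-\delta$,

$$\mathfrak E(\hat f)\le C\,\omega(\rho).$$

On the same event, for every $\epsilon\in(0,1]$ and $\kappa$ with $\mathbb E_\mu\ell(h_0,Z)^{1+\epsilon}\le\kappa^{1+\epsilon}$,

$$\mathfrak E(\hat f)\le C\kappa\Big(\frac{d+\log(5/\delta)}{n}+\tau\Big)^{\epsilon/(1+\epsilon)}.\tag{7}$$

The learner uses $d$, $\delta$ and the upper bound $\tau$, but no information about the tails.

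**Comparison with TERM:** Under the uniform moment assumption of Aminian et al. (2025), any member of $\mathcal H$ can serve as the baseline. A finite space has pseudo-dimension at most $\log_2\mathrm{card}(\mathcal H)$, so (7) recovers their excess risk rate for regular losses. It requires no lower bound on the sample size and no moment assumption on $\tilde\mu$.

## 6. Lower Bounds

We first show that Theorem 5.1 is sharp, already for linear regression. Proofs are in Appendix E.

**Theorem 6.1.** Let $\mathcal H$ be the linear functions on $\mathbb R^d$, let $h_0=0$, and let $\delta\le1/8$. Fix any learner that uses $n$ observations, and put $s_0=(d+\log(1/\delta))/n$.

**(a)** Take the absolute loss and $\tau=0$. For every law on $[0,\infty)$ with finite mean, there is a $\mu$ under which $|Y|$ has that law and the excess risk is at least $c\,\omega(s_0)$ with probability greater than $\delta$.

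**(b)** Take any regular loss, $\kappa>0$ and $\epsilon\in(0,1]$, and suppose $s_0+\tau\le1$. There are $\mu,\tilde\mu$ with $\mathbb E_\mu W^{1+\epsilon}\le\kappa^{1+\epsilon}$ and $\mathbb{TV}(\mu,\tilde\mu)\le\tau$ for which the excess risk is at least $c\kappa(s_0+\tau)^\beta$ with probability greater than $\delta$.

Both improvements in Theorem 5.1 require predicting outside $\mathcal H$. The next result applies in particular to TERM and to a draw from the tilted Gibbs posterior, however the tilt is chosen.

**Theorem 6.2.** Let $\varphi$ be regular and $\tau=0$.

**(a)** There is a two-element $\mathcal H$ with the following property. For every proper learner, every $n$ and every $\Delta>0$, some $\mu$ with $Y=0$ forces excess risk at least $\Delta$ with probability at least $1/4$.

**(b)** For $n\ge3d$, $\kappa>0$ and $\epsilon\in(0,1]$, there is an $\mathcal H$ of pseudo-dimension $d$ with the following property. For every proper learner, some $\mu$ with $\sup_{h\in\mathcal H}\mathbb E_\mu\ell(h,Z)^{1+\epsilon}\le\kappa^{1+\epsilon}$ forces excess risk at least

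$$c\kappa\Big(\frac{d\log(n/d)}{n}\Big)^{\epsilon/(1+\epsilon)}$$

with probability at least $1/7$.

## 7. Related Works

**Unbounded losses under uniform moments:** Vapnik (1998) and Cortes et al. (2019) give VC-type bounds with logarithmic factors. Brownlees et al. (2015) use robust mean estimation and chaining. Eshima et al. (2026) give Rademacher bounds under a uniform $p$-th moment with $p\in(1,2]$. Chinot et al. (2020) allow heavy-tailed responses for Lipschitz losses, under conditions on the class and the design. By Theorem 6.2, no analysis of a proper learner can yield (7).

**Distribution-free regression:** Audibert (2009) studies aggregation with unbounded responses. Mourtada et al. (2021) show that improper predictors permit linear least squares without assumptions on the inputs, given a bounded conditional second moment of the response. That assumption allows faster rates, which our results do not imply. Tajdini et al. (2026) study linear regression without a variance. The high-probability distribution-free bounds in the last two works involve $d\log(n/d)$. We assume only a marginal moment and allow any class of finite pseudo-dimension.

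**Optimal PAC learning:** For binary classification, Hanneke (2016) removed the logarithm in the realizable case. Hanneke et al. (2024) obtained the optimal agnostic rate outside a regime of very small error, and Mathiasen et al. (2026) settled the remaining regime. We claim no new rate for that problem. Theorem 3.4 treats real-valued predictions and replaces the optimal risk by the second moment of the loss. This replacement is what makes it sharp under heavy tails. Its proof does not use those results.

**Sources of the techniques:** Decomposition (3) is the difference estimator of survey sampling (Cassel et al., 1976), also used in prediction-powered inference (Angelopoulos et al., 2023). Putting the test input in the objective goes back to Vovk (2001) and Azoury and Warmuth (2001). Offset Rademacher averages were developed for statistical learning by Liang et al. (2015). The forward and reverse martingale argument follows Aden-Ali et al. (2023) and its agnostic version by Dughmi et al. (2024). Rule (6) is a censored moment equation of the kind used by Wang et al. (2021). Theorem 6.2(b) adapts a coupon-collector argument familiar from Auer and Ortner (2007). To our knowledge, Lemma 3.1, the iteration built on (4), and the rate (7) are new.

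## 8. Conclusion

For regular regression losses, the minimax cost of heavy tails and distribution shift is determined by the pseudo-dimension and the loss of a single predictor. The rate $n^{-\epsilon/(1+\epsilon)}$ known for TERM on finite spaces extends to infinite spaces without a logarithmic factor or a uniform moment assumption. The tilt still sets the truncation scale and can be chosen from the data, but the learner must be improper.

## 9. Future Works

**Computation:** Our learner is not efficient. Objective (4) is generally non-convex, even for linear models, and it is minimized anew at each test input.

**Other losses:** We use the form $\varphi(h(x)-y)$ throughout. The logistic loss and positively tilted risks are not covered.

**Unknown shift:** Rule (6) needs an upper bound on $\tau$. We have not determined the cost of doing without it.

# Appendix

## A. Technical Tools

**Lemma A.1.** If each $\phi_x$ is monotone, in either direction, then $\{x\mapsto\phi_x(f(x)):f\in\mathcal F\}$ has pseudo-dimension no larger than that of $\mathcal F$. The union of two classes of pseudo-dimension at most $d$ has pseudo-dimension at most $2d+1$.

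*Proof.* Take finitely many functions that witness a shattering after the transformation. At each point, the values $f(x)$ of the functions above the threshold are strictly separated from those of the others. The original functions therefore shatter the same points. The second claim follows from Sauer's lemma, since $2\sum_{i\le d}\binom{2d+2}{i}<2^{2d+2}$. ∎

**Lemma A.2 (van der Vaart and Wellner, 1996, Theorem 2.6.7).** Let $\mathcal V\subset\mathbb R^m$, viewed as a class of functions on $\{1,\dots,m\}$, have pseudo-dimension at most $d$. Suppose $|v_i|\le u_i$ for all $v\in\mathcal V$. For $0<\theta\le1$, it can be covered by $(2/\theta)^{Cd}$ balls of radius $\theta\|u\|$.

**Lemma A.3 (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6).** Let $0\in\mathcal V\subset\mathbb R^m$, with covering numbers $\mathcal N(\mathcal V,\theta)$. For $u\ge0$, with probability at least $1-2e^{-u^2}$,

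$$\sup_{v\in\mathcal V}|\langle\sigma,v\rangle|\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(\mathcal V,\theta)}\,d\theta+u\operatorname{diam}\mathcal V\Big).$$

**Lemma A.4.** Let $\bar V$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $v$. Each of $\bar V\le2v+L/n$ and $\bar V\ge v/2-L/n$ holds with probability at least $1-e^{-L}$.

*Proof.* Apply Markov's inequality to $e^{\pm n\bar V}$, using $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$. ∎

**Lemma A.5 (Tsybakov, 2009, Section 2.4).** If $\mathrm{KL}(P\|Q)\le D$, every test between $P$ and $Q$ has average error probability at least $\max\{e^{-D}/4,\ (1-\sqrt{D/2})/2\}$.

## B. Proofs and Details of Section 3

### Proof of Lemma 3.1

Replacing $\psi$ by $\eta\psi$ reduces the claim to $\eta=1$. Put $\bar K=K^2$. Regard $a_f$ and $r_f$ as vectors in $\mathbb R^m$, and let $w_i=\psi(g(x_i)-y_i)$.

*Step 1: a pointwise bound.* Fix $i$ and write $u=f(x_i)-g(x_i)$ and $v=g(x_i)-y_i$. Then $r_{f,i}=\psi(u+v)-\psi(u)$, which is monotone in $f(x_i)$ by convexity. We claim that, for every integer $j\ge0$,

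$$|r_{f,i}|\le\max\{\bar K2^{-j}a_{f,i},\ \bar K^{j+1}w_i\}.\tag{8}$$

This is clear if $v=0$. If $|u|\ge2^j|v|>0$, convexity and regularity give

$$\psi(u\pm|v|)-\psi(u)\le\frac{|v|}{|u|}\,\psi(u\pm|u|)\le\bar K2^{-j}\psi(u).$$

Since $\psi(u)-\psi(u+v)\le\psi(u-v)-\psi(u)$, this bounds $|r_{f,i}|$. If instead $|u|<2^j|v|$, both $\psi(u+v)$ and $\psi(u)$ lie in $[0,\bar K^{j+1}\psi(v)]$. This proves (8).

*Step 2: covering numbers.* For $s\ge\|w\|$, let

$$\mathcal V_s=\{0\}\cup\{r_f:\|a_f\|\le s\}.$$

By (8) with $j=0$, this set lies in the ball of radius $2\bar Ks$ about the origin.

Let $r_f^{(j)}$ be $r_f$ with coordinate $i$ clipped to $[-\bar K^{j+1}w_i,\bar K^{j+1}w_i]$. By (8), $\|r_f-r_f^{(j)}\|\le\bar K2^{-j}\|a_f\|$. By Lemma A.1, the clipped vectors form a class of pseudo-dimension at most $d$. Lemma A.2 with $\theta=(2\bar K)^{-j}$ covers them by $e^{Cd(j+1)}$ balls of radius $\bar K2^{-j}\|w\|$. Hence

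$$\log\mathcal N\big(\mathcal V_s,\,2\bar K2^{-j}s\big)\le Cd(j+1)\qquad(j\ge0).$$

The entropy integral is therefore at most $Cs\sqrt d$. Integrating the tail in Lemma A.3 shows that $\xi_s=\sup_{v\in\mathcal V_s}|\langle\sigma,v\rangle|$ satisfies

$$\mathbb E\,\xi_s^3\le Cs^3d^{3/2}.\tag{9}$$

*Step 3: peeling.* Let $s_k=2^k(\|w\|+\sqrt d)$. Grouping the functions by the size of $\|a_f\|$ gives

$$\sup_f\big\{\langle\sigma,r_f\rangle-\|a_f\|^2\big\}\le\xi_{s_0}+\sum_{k\ge1}(\xi_{s_k}-s_{k-1}^2)_+ .$$

For $\xi\ge0$ and $b>0$ we have $(\xi-b)_+\le\xi^3/b^2$. By (9), the expectation of the right side is at most

$$Cs_0\sqrt d+Cd^{3/2}\sum_{k\ge1}\frac{s_k^3}{s_{k-1}^4}\le C\|w\|\sqrt d+Cd\le\|w\|^2+Cd.\qquad∎$$

### Proof of Proposition 3.2

Write $\tilde f=f_{X'_m}$. Objective (4) is symmetric in $X'_1,\dots,X'_m$, so $\tilde f$ is unchanged when the primed observations are permuted. Therefore

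$$m\,\mathbb E\,\psi\big(g^+(X'_m)-Y'_m\big)=\mathbb E\sum_{i=1}^m\psi\big(\tilde f(X_i')-Y_i'\big).\tag{10}$$

Define

$$\Gamma=\sup_{f'\in\mathcal F}\sum_{i=1}^m\big[r_{f'}(Z_i')-r_{f'}(Z_i)-\eta a_{f'}(X_i)^2-\eta a_{f'}(X_i')^2\big].$$

By (3), (4) and the choice of $\tilde f$,

$$\sum_{i=1}^m\psi\big(\tilde f(X_i')-Y_i'\big)\le J_{X_m'}(\tilde f)+\Gamma\le J_{X_m'}(f)+1+\Gamma.\tag{11}$$

Put $Q_f=\mathbb E\ell(f,Z)^2$ and $Q_g=\mathbb E\ell(g,Z)^2$. On differences of points of $I$ we have $\psi\le2\varphi$. Together with (1), this gives $\mathbb Ea_f(X)^2\le4K^2(Q_f+Q_g)$. Since $f$ is fixed, permutation invariance yields

$$\mathbb EJ_{X_m'}(f)\le m\big[\mathbb E\ell(f,Z)+Q_f+8\eta K^2(Q_f+Q_g)\big].$$

Swapping any of the pairs $(Z_i,Z_i')$ preserves the joint law with $g$, and it preserves the quadratic terms in $\Gamma$. We may thus multiply each difference $r_{f'}(Z_i')-r_{f'}(Z_i)$ by $\sigma_i$ without changing $\mathbb E\Gamma$. Splitting the supremum in two and applying Lemma 3.1 gives

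$$\mathbb E\Gamma\le2\,\mathbb E\sup_{f'}\sum_{i=1}^m\big[\sigma_ir_{f'}(Z_i)-\eta a_{f'}(X_i)^2\big]\le8\eta mQ_g+Cd.$$

Insert both bounds into (10) and (11). The claim follows because $8\eta\le8\eta K^2=1/16$. ∎

### Proof of Proposition 3.3

For $k<8$ the claim holds because $\ell\le1$. Let $k\ge8$ and fix an ordering of the training data. Write

$$R_j=\mathbb E\ell(g_j,Z_{k+1}),\qquad Q_j=\mathbb E\ell(g_j,Z_{k+1})^2,\qquad F=\mathbb E\big[\ell(f,Z_{k+1})+2\ell(f,Z_{k+1})^2\big].$$

The function $g_{j-1}$ depends only on observations from earlier stages. Proposition 3.2 therefore applies at stage $j$:

$$R_j+Q_j\le F+\tfrac18Q_{j-1}+Cd\,2^{-j}.$$

Multiply by $\alpha_j$ and sum. Since $\alpha_{j+1}=4\alpha_j$, $\alpha_j\le4^{j-N}$ and $Q_0\le1$,

$$\sum_{j=1}^N\alpha_j\big(R_j+\tfrac12Q_j\big)\le F+\frac{\alpha_1}8+Cd\sum_{j=1}^N\alpha_j2^{-j}\le F+Cd\,2^{-N}.$$

We have $2^N\ge k/8$, and $\varphi+\varphi^2/2$ is convex. Jensen's inequality over stages and orderings finishes the proof. ∎

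### Proof of Theorem 3.4

Fix a deterministic $f\in\mathcal F$ within $1/n$ of the infimum. All sums run over $n/2<k\le n$. There are at least $n/2$ terms, and $\sum1/k\le1$. Put $\lambda=1/16$ and

$$p_k=\ell(A_{k-1},Z_k),\quad q_k=\ell(f,Z_k),\quad U_k=p_k+\tfrac14p_k^2,\quad V_k=q_k+3q_k^2 .$$

Then $0\le U_k\le\frac54p_k$ and $0\le V_k\le4q_k$. We use $e^u\le1+u+u^2$ for $u\le1$ in each of three steps.

*Reverse direction.* Since $(U_k-V_k)^2\le U_k^2+V_k^2$,

$$e^{\lambda(U_k-V_k)}\le1+\lambda\big(p_k+\tfrac12p_k^2-q_k-2q_k^2\big).$$

Let $\mathcal G_k$ be generated by the multiset $\{Z_1,\dots,Z_k\}$ and by $Z_{k+1},\dots,Z_n$. Given $\mathcal G_k$, the first $k$ observations are exchangeable. Proposition 3.3 gives

$$\mathbb E\big[e^{\lambda(U_k-V_k)}\mid\mathcal G_k\big]\le e^{Cd/k}.$$

For $i>k$, the pair $(U_i,V_i)$ is $\mathcal G_k$-measurable, because $A_{i-1}$ is symmetric in its training data. Conditioning successively, starting from the smallest $k$, gives $\mathbb Ee^{\lambda\sum(U_k-V_k)}\le e^{Cd}$. With probability at least $1-e^{-L}$, therefore,

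$$\sum U_k\le\sum V_k+Cd+16L.\tag{12}$$

*Forward direction.* Since $\lambda U_k^2\le p_k^2/4$, we have $e^{-\lambda U_k}\le1-\lambda p_k$. Given $Z_1,\dots,Z_{k-1}$, the mean of $e^{-\lambda U_k}$ is thus at most $\exp(-\lambda\,\mathbb E_\nu\ell(A_{k-1},Z))$. Successive conditioning and Markov's inequality give, with probability at least $1-e^{-L}$,

$$\sum\mathbb E_\nu\ell(A_{k-1},Z)\le\sum U_k+16L.\tag{13}$$

*The comparator.* We have $e^{\lambda V_k}\le1+\lambda(q_k+4q_k^2)$. By independence, with probability at least $1-e^{-L}$,

$$\sum V_k\le\sum\mathbb E_\nu\big[\ell(f,Z)+4\ell(f,Z)^2\big]+16L.\tag{14}$$

Combine (12)–(14), divide by the number of terms, and apply Jensen's inequality to $\hat f$. ∎

## C. Proofs and Details of Section 4

### Proof of Lemma 4.1

Let $b=T(a)$. Then $a-b=6Kb\varphi(b)$, so $|b|\le|a|$. The case $b=y=0$ is trivial.

Suppose $|b|\ge2|y|$ and $b\ne0$. Then $b/(b-y)\ge2/3$ and $\varphi(b-y)\le K\varphi(b)$. Hence $a-y=(1+\theta)(b-y)$ with

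$$\theta=6K\varphi(b)\,\frac{b}{b-y}\ge4\varphi(b-y).$$

Convexity and $\varphi(0)=0$ give $\varphi(a-y)\ge(1+\theta)\varphi(b-y)$, which proves the claim.

Now suppose $|b|<2|y|$, and put $w=\varphi(-y)$. Regularity gives $\varphi(b)\le Kw$, and $\varphi\le K^2w$ on $[-4|y|,4|y|]$. Since $|b-y|\le3|y|$, every subgradient of $\varphi$ at $b-y$ has magnitude at most $K^2w/|y|$. Also $|a-b|\le12K^2|y|w$. Thus

$$\varphi(b-y)\le\varphi(a-y)+12K^4w^2,\qquad4\varphi(b-y)^2\le4K^4w^2.\qquad∎$$

### Proof of Theorem 4.2

By Lemma A.1 we may assume $h_0=0$, and $\mathcal F$ has pseudo-dimension at most $2d+1$. Put $t=|\gamma|$ and $\bar\ell(f)=t\varphi(f(X)-\bar Y)$. This lies in $[0,1]$ when $|f|\le M$.

Apply Theorem 3.4 with $\nu=\tilde\mu$. Replacing $\tilde\mu$ by $\mu$ changes the left side by at most $\tau$ and the right side by at most $5\tau$. With probability at least $1-3e^{-L}$,

$$\mathbb E_\mu\bar\ell(\hat f_\gamma)\le\inf_{f\in\mathcal F}\mathbb E_\mu\big[\bar\ell(f)+4\bar\ell(f)^2\big]+C\rho.\tag{15}$$

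By bounded convergence, the infimum is unchanged if we include $\bar h$ and $T\circ\bar h$ for all $h\in\mathcal H$.

Clipping is nondecreasing and $1$-Lipschitz, so $\bar\ell(\bar h)\le\min\{t\ell(h,Z),1\}$. Consequently $\mathbb E_\mu\bar\ell(\bar h)^2\le tB_\gamma(h)$, and likewise $\mathbb E_\mu\bar\ell(0)^2\le tB_\gamma(h_0)$. For $f=\bar h$, the expectation on the right of (15) is at most

$$t\big[\mathrm R(h)+4B_\gamma(h)\big].$$

For $f=T\circ\bar h$, Lemma 4.1 applied to $t\varphi$ bounds it by

$$t\big[\mathrm R(h)+16K^4B_\gamma(h_0)\big].$$

It remains to undo the clipping of the label. If $|Y|>M$, then $|\hat f_\gamma(X)-Y|\le2|Y|$ and $2M\le2|Y|$. Regularity then gives $\ell(\hat f_\gamma,Z)\le KW$ and $1\le KtW$. Therefore

$$\mathrm R(\hat f_\gamma)\le t^{-1}\mathbb E_\mu\bar\ell(\hat f_\gamma)+K\,\mathbb E_\mu\big[W\mathbf 1\{KtW\ge1\}\big].$$

This proves the first inequality. Bound (5) follows from $W\mathbf 1\{KtW\ge1\}\le K\min\{tW^2,W\}$. ∎

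### Proof of Corollary 4.3

Write $t=|\gamma|$ and $\ell^*=\ell(h^*,Z)$. By (1), $W\le K\max\{\Lambda,\ell^*\}$. If $KtW\ge1$, then $W\ge2K\Lambda$, so $W\le K\ell^*$ and $K^2t\ell^*\ge1$. The middle term in Theorem 4.2 is thus at most $K^4B_\gamma(h^*)$. Hence

$$\mathrm R(\hat f_\gamma)-\mathrm R(h^*)\le C\big(t^\epsilon\kappa_*^{1+\epsilon}+\rho/t\big),$$

and the chosen $t$ gives the claim. ∎

## D. Proofs and Details of Section 5

### Proof of Theorem 5.1

Let $b_t=\min\{tW,1\}$ for $0\le t<\infty$, and let $b_\infty=\mathbf 1\{W>0\}$. The function $G(t)=\mathbb E_\mu b_t^2$ is continuous and nondecreasing on $[0,\infty]$. For $0<t<\infty$,

$$B_{-t}(h_0)=\mathbb E_\mu[Wb_t]\ge G(t)/t.\tag{16}$$

Let $\hat G$ be the empirical version of $G$ in (6). By Lemma A.4, at any fixed $t$ each of the inequalities

$$\hat G(t)\le2G(t)+2\rho,\qquad\hat G(t)\ge G(t)/2-\rho$$

holds with probability at least $1-e^{-L}$.

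Apply the first at the largest $t\in[0,\infty]$ with $G(t)\le\rho$. If $G(\infty)>12\rho$, apply the second at a finite $t$ with $G(t)=12\rho$. By monotonicity, with probability at least $1-2e^{-L}$,

$$G(\hat t)\le12\rho,\qquad\text{and}\qquad G(\hat t)\ge\rho\ \text{ if }\hat t<\infty.$$

For $b\in[0,1]$ and $t>0$ we have $Wb\le\min\{tW^2,W\}+b^2/(4t)$. Take $b=b_{\hat t}$, integrate, and minimize over $t$. This gives

$$\mathbb E_\mu[Wb_{\hat t}]\le3\omega(\rho).$$

If $\hat t=\infty$, then $\mathfrak E(h_0)\le\mathbb E_\mu W\le3\omega(\rho)$. Otherwise (16) gives $B_{-\hat t}(h_0)+\rho/\hat t\le6\omega(\rho)$, and we apply (5) conditionally on the first half of the sample. The total failure probability is at most $5e^{-L}=\delta$. Finally, (7) follows from (2). ∎

## E. Proofs and Details of Section 6

In each construction we draw a parameter $\theta$ uniformly and bound the failure probability on average. Some fixed $\theta$ then attains the bound. We repeatedly use the following consequence of Markov's inequality:

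$(\ast)$ If each coordinate of an estimate of $\theta$ is wrong with probability at least $1/4$, then at least $1/8$ of the coordinates are wrong with probability at least $1/7$.

### Proof of Theorem 6.1(a)

Let $W$ have the given law, and use the notation of Appendix D. For every $s>0$ there is a function $b=b(W)\in[0,1]$ with

$$\mathbb Eb^2\le s,\qquad\mathbb E[Wb]\ge\omega(s)/2.$$

Indeed, if $G(\infty)>s$, take $b=b_t$ with $G(t)=s$ and use (16). Otherwise take $b=b_\infty$ and use $\omega(s)\le\mathbb EW$.

Fix $k\le d$ and $\theta\in\{\pm1\}^k$. Draw $j$ uniformly from $\{1,\dots,k\}$, independently of $W$. Set $X=We_j$ and $Y=SW$, where the sign $S$ equals $\theta_j$ with conditional probability $1/2+b/4$.

Clipping a prediction to $[-W,W]$ cannot increase its loss, so assume that the learner's output $f$ is clipped in this way. Given $(W,j)$, its risk exceeds that of $\langle\theta,\cdot\rangle$ by

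$$\tfrac b2\big(W-\theta_jf(We_j)\big)\ge0.$$

Let $\hat\theta_j$ be the sign of $\mathbb E_W[b\,f(We_j)]$, with ties broken arbitrarily. The excess risk is at least $\omega(s)/4$ times the fraction of wrong coordinates of $\hat\theta$.

The KL divergence between the two conditional laws of $S$ is $\frac b2\log\frac{1+b/2}{1-b/2}\le b^2$. Sample distributions whose parameters differ in one coordinate thus have divergence at most $ns/k$. We apply Lemma A.5 twice.

- With $k=d$ and $s=d/(2n)$, each coordinate is wrong with probability at least $1/4$, and $(\ast)$ applies.
- With $k=1$ and $s=\log(1/(5\delta))/n$, the coordinate is wrong with probability at least $5\delta/4$.

One of these values of $s$ is at least $cs_0$. The claim follows because $\omega$ is nondecreasing and $\omega(cs_0)\ge c\,\omega(s_0)$ for $c\le1$. ∎

### Proof of Theorem 6.1(b)

For $q\in(0,1]$, choose $w>0$ with $\max\{\varphi(w),\varphi(-w)\}=\kappa q^{-1/(1+\epsilon)}$. Let $X=we_j$ with probability $q/k$ for each $j\le k$, and let $X=0$ otherwise. Set $Y=\langle\theta,X\rangle$ with $\theta\in\{\pm1\}^k$. The moment condition holds, and the optimal risk is zero.

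Estimate $\theta_j$ by the sign of the prediction at $we_j$. A wrong sign gives a residual of magnitude at least $w$. The excess risk is therefore at least $\kappa q^\beta/K$ times the fraction of wrong signs. A coordinate absent from the sample is wrong with conditional probability $1/2$. Consider three choices.

- Take $k=d$, $q=d/(2n)$ and $\tilde\mu=\mu$. Each coordinate is absent with probability at least $1/2$, so $(\ast)$ applies.
- Take $k=1$, $q=\log(1/(3\delta))/(2n)\le1/2$ and $\tilde\mu=\mu$. The coordinate is absent with probability at least $e^{-2qn}=3\delta$.
- If $\tau>0$, take $k=1$ and $q=\tau$, and let $\tilde\mu$ be the point mass at $(0,0)$. The coordinate is always absent.

In one of these cases $q\ge c(s_0+\tau)$. ∎

### Proof of Theorem 6.2

**(a)** Let $\mathcal H$ consist of $x\mapsto\max\{x,0\}$ and $x\mapsto\max\{-x,0\}$. For $\theta\in\{\pm1\}$, let $X=\theta w$ with probability $1/(2n)$ and $X=0$ otherwise, with $Y=0$. One hypothesis has risk zero and the other has risk $\varphi(w)/(2n)$. With probability at least $1/2$ all training inputs are zero, so the learner picks the wrong hypothesis with probability at least $1/4$. Choose $w$ with $\varphi(w)\ge2n\Delta$.

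**(b)** Put $m=n/d\ge3$ and $k=\lceil4m/\log m\rceil\le5m/\log m$. Choose $w>0$ with $\varphi(w)=\kappa k^{1/(1+\epsilon)}$. On $\mathcal X=\{1,\dots,d\}\times\{0,\dots,k\}$, define

$$h_v(j,i)=w\,\mathbf 1\{i=v_j\},\qquad v\in\{0,\dots,k\}^d.$$

A set is shattered exactly when it has at most one point in each row, so the pseudo-dimension is $d$.

Given $\theta\in\{0,\dots,k\}^d$, let $X$ be uniform on $\{(j,i):i\ne\theta_j\}$ and let $Y=0$. Every hypothesis has loss moment at most $\varphi(w)^{1+\epsilon}/k=\kappa^{1+\epsilon}$. The risk of $h_v$ is $\kappa k^{-\beta}$ times the fraction of coordinates with $v_j\ne\theta_j$.

Let $N_j$ count the support points of row $j$ that are absent from the sample. Then

$$\mathbb EN_j=k\Big(1-\frac1{dk}\Big)^n\ge ke^{-2m/k}\ge\frac{4\sqrt m}{\log m}>2.$$

The events of absence are pairwise negatively correlated, so $\operatorname{Var}N_j\le\mathbb EN_j$. Chebyshev's inequality gives $\mathbb P(N_j\ge1)\ge1/2$.

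Given the sample, $\theta_j$ is uniform on the $N_j+1$ unseen points of row $j$. Any proper learner therefore gets coordinate $j$ wrong with probability at least $1/4$. By $(\ast)$, with probability at least $1/7$ its excess risk is at least

$$\frac{\kappa k^{-\beta}}8\ge c\kappa\Big(\frac{\log m}{m}\Big)^{\beta}.\qquad∎$$
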